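\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calB}{\mathcal B}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Datko's theorem in mean over singular stochastic semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E15, 37L55, 11N25}
\keywords{polynomial stability in mean, skew-evolution semiflows, Datko's theorem, singular measures, divisibility chains}

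\begin{abstract}
We ask over which stochastic evolution semiflows Datko's theorem holds for all measurable cocycles that are polynomially bounded in mean. The probability space is countably generated and the Banach space is separable. The integral criterion for polynomial stability in mean is valid if and only if the times at which the semiflow is absolutely continuous have positive uniform logarithmic density $d$. The integral criterion for instability is valid if and only if the semiflow is eventually nonsingular. When $d>0$, the discrete stability criterion, which samples at integer multiples of the initial time, is valid too, for arithmetic reasons. For fixed growth constants, as its constant $K$ tends to infinity, the best decay exponent guaranteed at density $d$ is $K^{-\beta(d)+o(1)}$. The function $\beta$ is explicit, equal to $1$ for $d\geq1/2$, and larger than $1$ for $d<1/2$.
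\end{abstract}

\maketitle

\section{Introduction}
Datko's theorem \cite{Da} converts uniform integrability of the orbits of an evolution family into uniform exponential decay. It was carried over to discrete time by Zabczyk \cite{Za} and to Banach function spaces by van Neerven \cite{Ne}. For cocycles over a probability space there are versions in mean square \cite{SM}, in average \cite{Dr1}, for Lyapunov exponents \cite{Dr2}, and in mean with general growth rates \cite{FMB}. Recent summability criteria with general growth rates are given in \cite{GLL}.

In \cite{Hai}, Hai considered a cocycle $\Phi$, polynomially bounded in mean, over a stochastic evolution semiflow $\zeta$ on a probability space $(\calM,\calB,\bP)$. Write $\|\Phi_{t,s}g\|_1=\int\|\Phi(t,s,y)g(y)\|\,d\bP(y)$. Corollaries 3.4 and 3.6 of that paper state that polynomial stability in mean is equivalent to each of the conditions
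\begin{align}
\sum_{j=1}^\infty\frac1j\,\|\Phi_{js,s}g\|_1&\leq K\|g\|_1,\tag{D}\label{D}\\
\int_s^\infty\|\Phi_{t,s}g\|_1\,\frac{dt}{t}&\leq K\|g\|_1,\tag{C}\label{C}
\end{align}
required for all large $s$ and all integrable $g$. Both conditions are clearly necessary.

A distinctive feature of \cite{Hai} is that no relation between $\zeta$ and $\bP$ is imposed. One of its examples, the dilation of Brownian paths, even sends $\bP$ to a singular measure at every later time. However, a proof of Datko's theorem restarts the orbit at intermediate times, and a hypothesis in mean gives no information at a time when the base point lies in a $\bP$-null set. The proofs in \cite{Hai} restart without restriction, and we shall see that both criteria fail over that example (Corollary \ref{wiener}).

This suggests the question: \emph{how often must the semiflow be visible to $\bP$ for Datko's theorem to hold, and how much decay is lost when it is visible only part of the time?} We introduce a number $d(\zeta)\in[0,1]$, the uniform logarithmic density of the times of absolute continuity. Under the separability and measurability conventions below, we prove the following for cocycles that are polynomially bounded in mean.
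\begin{enumerate}
\item Condition \eqref{C} implies stability for all such cocycles if and only if $d(\zeta)>0$. Every decay exponent below $d(\zeta)/K$ is then obtained, and this threshold is sharp at each density (Theorem \ref{cont}).
\item If $d(\zeta)=d>0$, then \eqref{D} also implies stability. For fixed $\zeta$ and fixed growth constants, it gives the exponent $K^{-\beta(d)-o(1)}$ as $K\to\infty$, and $\beta(d)$ is optimal at each density (Theorems \ref{disc} and \ref{sharp}). Here $\beta(d)=1$ for $d\geq1/2$, while
\begin{equation}\label{beta}
\beta(d)=\frac{e^{\tau-1}}{\tau}>1,\qquad\tau=\frac{1-d}{1-2d}\log\frac{1-d}{d},\qquad 0<d<\tfrac12.
\end{equation}
\item The integral criterion for instability is valid if and only if $\zeta$ is eventually nonsingular (Theorem \ref{inst}).
\end{enumerate}

The second statement is the most delicate one. The times $js$ form a null set, and it is not clear that any of them with $j\geq2$ allows a restart. In fact the statement becomes false if $j$ is replaced by a suitable sequence of the same order of magnitude. For \eqref{D}, positive density is sufficient but not necessary. Both facts are shown in Remark \ref{limits}.

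We prove (2) by counting pairs of admissible times with integer ratio. The existence of such pairs in dense sets of integers goes back to Behrend \cite{Be}, and random divisibility chains are used systematically for problems of this kind in \cite{ABL}. We combine such a chain with an elementary case of Motzkin's problem on missing differences \cite{CG}. The extremal example sorts integers by their number of prime factors, as Kurlberg, Lagarias and Pomerance \cite{KLP} did for product-free sets. Their constant $\frac e2\log2$ is $1/\beta(1/3)$. To our knowledge, neither the characterizations (1), (3) nor the exponent \eqref{beta} has appeared in the literature on Datko's theorem.

\section*{Notations}
We write $[t]$ for the integer part of $t$, $\calX_A$ for the indicator of a set $A$, and $|A|$ for Lebesgue measure. The letter $p$ denotes a prime. The $\sigma$-algebra $\calB$ is countably generated. We fix a refining sequence of finite partitions that generates it, and $B_n(z)$ is the cell of the $n$th partition containing $z$. The Banach space $\X\neq\{0\}$ is separable, and $\calL^1$ is the space of Bochner integrable maps $\calM\to\X$. Scalars are identified with multiples of the identity $I$. In the phrase ``for large $s$'', the threshold never depends on $g\in\calL^1$.

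\section{Preliminaries}
\subsection{Skew-evolution semiflows}
We use the concepts of \cite{Hai}, with measurability made explicit.

\begin{defn}
A \emph{stochastic evolution semiflow} is a jointly measurable family of maps $\zeta_{t,s}:\calM\to\calM$, $t\geq s\geq0$, with $\zeta_{t,t}=\mathrm{id}$ and $\zeta_{t,s}=\zeta_{t,r}\circ\zeta_{r,s}$ for $t\geq r\geq s$. A \emph{cocycle} over $\zeta$ is a family of bounded operators $\Phi(t,s,y)$ on $\X$, strongly measurable in $(t,s,y)$, with
$$
\Phi(t,t,y)=I,\qquad\Phi(t,s,y)=\Phi(t,r,\zeta_{r,s}y)\Phi(r,s,y).
$$
\end{defn}

For instance, each measurable function $h>0$ gives a scalar cocycle
\begin{equation}\label{cob}
\Phi(t,s,y)=h(t,\zeta_{t,s}y)/h(s,y).
\end{equation}

\begin{defn}
A cocycle is \emph{polynomially bounded in mean} if there are $M\geq1$ and $\omega>0$ such that
\begin{equation}\tag{B}\label{B}
\|\Phi_{t,s}g\|_1\leq M(t/s)^\omega\|g\|_1
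\end{equation}
for large $s$, all $t\geq s$ and all $g\in\calL^1$. It is \emph{polynomially stable in mean with exponent} $\alpha>0$ if, for some $C>0$ and in the same range, $\|\Phi_{t,s}g\|_1\leq C(t/s)^{-\alpha}\|g\|_1$. It is \emph{polynomially unstable in mean with exponent} $\alpha>0$ if instead $\|\Phi_{t,s}g\|_1\geq C^{-1}(t/s)^{\alpha}\|g\|_1$. We abbreviate these two properties to \emph{stable} and \emph{unstable}.
\end{defn}

\subsection{Regular times}
For a finite measure $\mu$ on $\calB$, put
$$
f_\mu(z)=\limsup_{n\to\infty}\frac{\mu(B_n(z))}{(\mu+\bP)(B_n(z))},\qquad 0/0:=0.
$$
By martingale convergence, $f_\mu$ is a density of $\mu$ with respect to $\mu+\bP$. Hence
\begin{equation}\label{leb}
\begin{aligned}
\bP\{f_\mu=1\}&=0,&\qquad \mu&\ll\bP\ \text{ on }\{f_\mu<1\},\\
\mu\{f_\mu=0\}&=0,&\qquad \bP&\ll\mu\ \text{ on }\{f_\mu>0\}.
\end{aligned}
\end{equation}
If $\mu$ depends measurably on a parameter, then $f_\mu(z)$ is jointly measurable.

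\begin{defn}
Let $\mu=\bP\circ\zeta_{t,s}^{-1}$. Set $\rho(t,s,y)=1$ if $f_\mu(\zeta_{t,s}y)<1$, and $\rho(t,s,y)=0$ otherwise. In the first case we call $t$ a \emph{regular time} of $(s,y)$. On the logarithmic scale, the regular times form the set
$$
R_{s,y}=\{x\geq0:\rho(se^x,s,y)=1\},
$$
which contains $0$. The \emph{density} of $\zeta$ is
$$
d(\zeta)=\sup_{\ell>0}\ \liminf_{s\to\infty}\ \essinf_{y}\frac{|R_{s,y}\cap[0,\ell]|}{\ell}.
$$
We call $\zeta$ \emph{eventually nonsingular} if $\bP\circ\zeta_{t,s}^{-1}\ll\bP$ for large $s$ and all $t\geq s$. In that case $\rho(t,s,\cdot)=1$ almost surely for these $t,s$, and $d(\zeta)=1$.
\end{defn}

By \eqref{leb}, null sets are avoided at regular times:
\begin{equation}\label{avoid}
\bP(Z)=0\quad\Longrightarrow\quad\bP\{y:\rho(t,s,y)=1,\ \zeta_{t,s}y\in Z\}=0.
\end{equation}
A measurable set $R\subset[0,\infty)$ is called \emph{$(d,\ell)$-thick} if $|R\cap J|\geq d(|J|-2\ell)$ for every bounded interval $J\subset[0,\infty)$.

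\begin{lem}\label{thick}
If $0<d<d(\zeta)$, there is $\ell>0$ such that, for large $s$, the set $R_{s,y}$ is $(d,\ell)$-thick for almost every $y$.
\end{lem}
\begin{proof}
Let $t\geq r\geq s$. The equality $\rho(t,s,y)=0$ means that $\zeta_{t,s}y$ lies in a certain null set $Z$. By \eqref{avoid}, the set $Z'=\{z:\rho(t,r,z)=1,\ \zeta_{t,r}z\in Z\}$ is null. Applying \eqref{avoid} to $Z'$ gives
\begin{equation}\label{super}
\rho(t,s,y)\geq\rho(r,s,y)\,\rho(t,r,\zeta_{r,s}y)\quad\text{for almost every }y.
\end{equation}
Choose $\ell$ such that $|R_{r,z}\cap[0,\ell]|\geq d\ell$ for large $r$ and almost every $z$. Fix a large $s$ and write $R=R_{s,y}$. By \eqref{avoid}, \eqref{super} and Fubini's theorem, for almost every $y$ the closed set
$$
F=\{x\geq0:|R\cap[x,x+\ell]|\geq d\ell\}
$$
contains $0$ and almost all of $R$.

Put $x_0=0$ and $x_{n+1}=\max(F\cap[x_n,x_n+\ell])$. Then
$$
|R\cap[x_n,x_{n+1}]|=|R\cap[x_n,x_n+\ell]|\geq d\ell.
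$$
So the intervals $[x_n,x_{n+1}]$ cover $[0,\infty)$, have length at most $\ell$, and meet $R$ in proportion at least $d$. Those contained in $J$ have total length at least $|J|-2\ell$.
\end{proof}

\begin{exa}\label{exW}
Let $\bP$ be Wiener measure on real continuous paths and $\zeta_{t,s}y=\frac{t+1}{s+1}y$, as in \cite[Example 2.3]{Hai}. For $t>s$, the quadratic variation on $[0,1]$ separates $\bP$ from its image. Thus $\rho(t,s,\cdot)=0$ almost surely, and $d(\zeta)=0$.
\end{exa}

\begin{exa}\label{exR}
Let $0<d\leq1$ and let $W$ be the arc $(0,d)$ of $\R/\Z$. On $\calM=(1,\infty)\times\R/\Z$, let $\bP$ be the product of $\xi^{-2}d\xi$ and the uniform law on $W$. Consider the rotation with random speed
$$
\zeta_{t,s}(\xi,\varphi)=\bigl(\xi,\ \varphi+\xi(\log^+t-\log^+s)\bigr).
$$
For $t\geq s\geq1$, almost surely, $t$ is regular exactly when $\varphi+\xi\log(t/s)\in W$. Up to a null set, $R_{s,y}$ is therefore periodic with period $1/\xi<1$ and density $d$. The definition gives $d(\zeta)\geq d$, and Lemma \ref{thick} gives equality.

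Given $\alpha>0$, $\varepsilon\in(0,1]$ and a nonempty open set $U\subset(1,\infty)$, we define a cocycle $\Phi^{\alpha,\varepsilon,U}$. For $\xi\notin U$ it vanishes when $t>s$. For $\xi\in U$ it is given by \eqref{cob}, where $h=\max(t,1)^{-\alpha}$ if $\varphi\in W$ and $h=\varepsilon\max(t,1)^{-\alpha}$ otherwise. For $t\geq s\geq1$ and $(\xi,\varphi)\in U\times W$, its value is
\begin{equation}\label{rot}
(s/t)^\alpha\ \text{ if }\varphi+\xi\log(t/s)\in W,\qquad\varepsilon(s/t)^\alpha\ \text{ otherwise}.
\end{equation}
It satisfies \eqref{B} with $M=1$ and any $\omega>0$. It is not stable with any exponent larger than $\alpha$. Indeed, if $\xi_0\in U$ and $t=se^{n/\xi_0}$ with $n$ a positive integer, the first case of \eqref{rot} occurs on a neighbourhood of $(\xi_0,d/2)$.
\end{exa}

\section{Polynomial stability}
\subsection{Some initial properties}
We first pass from inequalities in mean to inequalities along orbits.

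\begin{lem}\label{local}
Assume \eqref{B}, and let $s$ be large. Let $k\in\{1,-1\}$, and let $\sigma$ be a $\sigma$-finite Borel measure on $[s,\infty)$. Suppose that
$$
\int\|\Phi_{t,s}g\|_1^k\,d\sigma(t)\leq K\|g\|_1^k\qquad\text{for all }g\in\calL^1\setminus\{0\}.
$$
Then, for $y$ outside one null set,
$$
\int\|\Phi(t,s,y)\bx\|^k\,d\sigma(t)\leq K\|\bx\|^k\qquad\text{for all }\bx\in\X\setminus\{0\}.
$$
\end{lem}
\begin{proof}
Fix $\bx\neq0$ and take $g_n=\bP(B_n(y))^{-1}\calX_{B_n(y)}\bx$. By martingale convergence and Fubini's theorem, for almost every $y$ we have $\|\Phi_{t,s}g_n\|_1\to\|\Phi(t,s,y)\bx\|$ for $\sigma$-almost every $t$. Fatou's lemma gives the inequality for this $\bx$. Do this for a countable dense set of vectors, and apply Fatou's lemma again.
\end{proof}

For given $s$, $g$ and $y$, we write from now on
$$
u(x)=\|\Phi(se^x,s,y)g(y)\|,\qquad x\geq0.
$$

\begin{lem}\label{orbit}
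Assume \eqref{B}. Fix a large $s$, $g\in\calL^1$ and $X\geq0$. For almost every $y$, the following hold for $x=0$ and for almost every $x\in R_{s,y}$:
\begin{enumerate}
\item $u(x')\leq Me^{\omega(x'-x)}u(x)$ for almost every $x'>x$, and for $x'=X$ if $X\geq x$;
\item $\sum_{j\geq1}j^{-1}u(x+\log j)\leq Ku(x)$, if \eqref{D} holds;
\item $\int_x^\infty u\leq Ku(x)$, if \eqref{C} holds.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $x\leq x'$ and put $r=se^x$. Apply Lemma \ref{local} at the initial time $r$, with $\sigma$ equal to $\delta_{se^{x'}}$, $\sum_jj^{-1}\delta_{jr}$ or $dt/t$, respectively. By \eqref{avoid}, for almost every $y$ with $x\in R_{s,y}$, the point $\zeta_{r,s}y$ is outside the exceptional set. Substitute $\bx=\Phi(r,s,y)g(y)$ and use the cocycle identity. Fubini's theorem completes the proof.
\end{proof}

\begin{lem}\label{tail}
Assume \eqref{B} and $d(\zeta)>0$. Suppose that there are $C,\alpha>0$ such that, for large $s$, every $g$ and almost every $y$,
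$$
\int_x^\infty u\leq Ce^{-\alpha x}u(0)\qquad\text{for all }x\geq0.
$$
Then $\Phi$ is stable with exponent $\alpha$.
\end{lem}
\begin{proof}
Take $d,\ell$ as in Lemma \ref{thick} and fix $X\geq3\ell$. The set $R_{s,y}\cap[X-3\ell,X]$ has measure at least $d\ell$. Averaging Lemma \ref{orbit}(1) over it, we get for almost every $y$
$$
u(X)\leq\frac{Me^{3\omega\ell}}{d\ell}\int_{X-3\ell}^Xu\leq\frac{CMe^{3(\omega+\alpha)\ell}}{d\ell}\,e^{-\alpha X}u(0).
$$
Now integrate in $y$. The range $X\leq3\ell$ is covered by \eqref{B}.
\end{proof}

The next lemma is combinatorial. Let $R$ be $(d,\ell)$-thick, and let $1\leq a\leq b$ be integers with $a/(a+b)<d$. Put $N=a+b$ and fix $w\geq2$ so large that
\begin{equation}\label{w}
Nd(w-2\ell)\geq a(w+N)+N.
\end{equation}
Write $A(x)=R\cap[x,x+w)$. We say that $(z_1,\dots,z_{N-1})$ \emph{fits} $(x_1,\dots,x_N)$ if $x_{i+1}-x_i-1\leq z_i\leq x_{i+1}-x_i$ for every $i$.

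\begin{lem}\label{chain}
If $(z_i)$ fits a tuple $(x_i)$ of nonnegative numbers, then
$$
\sum_{m=a}^b\ \sum_{i=1}^{N-m}\bigl|A(x_i)\cap\bigl(A(x_{i+m})-z_i-\dots-z_{i+m-1}\bigr)\bigr|\geq1.
$$
\end{lem}
\begin{proof}
A subset of $\{1,\dots,N\}$ with no difference in $[a,b]$ has at most $a$ elements. Indeed, translate it so that its least element is $0$. It then misses $a,\dots,b$, and it contains at most one element of each pair $\{i,i+b\}$, $1\leq i<a$.

The sets $A_i=A(x_i)-z_1-\dots-z_{i-1}$ lie in $[x_1,x_1+w+N]$. Let $G$ be the set of points that belong to more than $a$ of them. Then
$$
Nd(w-2\ell)\leq\sum_i|A_i|\leq a(w+N)+N|G|,
$$
so $|G|\geq1$ by \eqref{w}. By the first paragraph, $G$ is covered by the sets $A_i\cap A_{i+m}$ with $a\leq m\leq b$. These are translates of the sets in the statement.
\end{proof}

\subsection{Discrete-time version}
Put $\eta(\lambda)=\lambda-\lambda\log\lambda$. This function is strictly concave, has maximum $\eta(1)=1$, and vanishes at $e$. For $d\geq1/2$ let $\lambda_-=\lambda_+=1$. For $d<1/2$ let
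$$
\lambda_-=e^{1-\tau},\qquad\lambda_+=\frac{1-d}{d}\lambda_-,
$$
with $\tau$ as in \eqref{beta}. The inequality $\log r>1-1/r$ for $r>1$ shows that $\tau>1$. Since $\tau-\log\frac{1-d}d=\frac d{1-d}\tau$, in both cases we have
\begin{equation}\label{lam}
\eta(\lambda_\pm)=\frac1{\beta(d)},\qquad\frac{\lambda_-}{\lambda_-+\lambda_+}=\min\{d,\tfrac12\},\qquad\lambda_-\leq1\leq\lambda_+<e.
\end{equation}
The function $\beta$ is continuous, because $\tau\to1$ as $d\to1/2$.

We use the classical estimates of Mertens and Chebyshev (see \cite[Chapter 2]{MV}): for $Y\geq2$ and an absolute constant $c_0>0$,
\begin{equation}\label{primes}
\sum_{p\leq Y}\frac1p=\log\log Y+O(1),\qquad\sum_{Y/2<p\leq Y}\frac1p\geq\frac{c_0}{\log Y}.
\end{equation}
The following lemma is the main step of the paper.

\begin{lem}\label{key}
Let $0<d\leq1$, $\ell,\omega>0$ and $\gamma>\beta(d)$. There is $K_0=K_0(d,\ell,\omega,\gamma)$ with the following property. Let $K\geq K_0$ and let $R$ be $(d,\ell)$-thick. Let $v:[0,\infty)\to[0,\infty)$ be such that $e^{-\omega x}v(x)$ is non-increasing and
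\begin{equation}\label{hyp}
\sum_{j\geq1}\frac1j(\calX_Rv)(x+\log j)\leq Kv(x)\qquad\text{for almost every }x\in R.
\end{equation}
Then, with $T=K^\gamma$, we have $v(x)\leq2e^{\omega T}2^{-x/T}v(0)$ for all $x\geq0$.
\end{lem}
\begin{proof}
It suffices to find $x\in[0,T]$ with $v(x)\leq v(0)/2$. Indeed, the hypotheses are preserved when the origin is moved to the right. We then obtain $x_0=0$ and $x_{n+1}\in[x_n,x_n+T]$ with $v(x_n)\leq2^{-n}v(0)$. If $x_n\leq x<x_{n+1}$, then $v(x)\leq e^{\omega T}2^{-n}v(0)$ and $n+1>x/T$. If $x\geq x_n$ for all $n$, then $v(x)=0$.

Assume therefore, after normalizing, that $v(0)=1$ and $v>1/2$ on $[0,T]$. We derive a contradiction for large $K$.

By \eqref{lam}, we can choose integers $1\leq a\leq b$ with $a/(a+b)$ slightly below $\min\{d,1/2\}$ such that, for $\kappa=(\lambda_-+\lambda_+)/(a+b)$,
$$
c:=\min\{\eta(a\kappa),\eta(b\kappa)\}>1/\gamma.
$$
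Let $N$, $w$ and $A(x)$ be as in Lemma \ref{chain}. The symbols $O$ and $o$ refer to $T\to\infty$ and are uniform in $R$ and $v$. Note that $K\leq T$, since $\gamma>1$.

Put $L=\log T$ and $\Lambda=\sum_{p\leq e^T}1/p=L+O(1)$. Consider the probability measure
$$
\nu=\frac1\Lambda\sum_{p\leq e^T}\frac1p\,\delta_{\log p}.
$$
By \eqref{primes},
\begin{equation}\label{window}
\nu([\Delta-1,\Delta])\geq\frac{c_0}{T\Lambda}=T^{-1-o(1)},\qquad1\leq\Delta\leq T.
\end{equation}
For measurable $A,A'\subset R$, set
$$
\langle A,A'\rangle=\sum_{j\geq1}\frac1j\,|A\cap(A'-\log j)|.
$$
An integer is an ordered product of $m$ primes in at most $m!$ ways. Hence
\begin{equation}\label{conv}
\int|A\cap(A'-z)|\,d\nu^{*m}(z)\leq m!\,\Lambda^{-m}\langle A,A'\rangle.
\end{equation}
On the other hand, integrating \eqref{hyp} over $A$ gives
\begin{equation}\label{pair}
\langle A,A'\rangle\,\inf_{A'}v\leq K|A|\,\sup_Av.
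\end{equation}

{\bf Step 1:} With $H=T^{N+1}$, we have $v\leq H^N$ on $[0,T]$.

Otherwise the numbers $r_i=\inf\{x:v(x)>H^i\}$, $1\leq i\leq N$, are at most $T$. Since $e^{-\omega x}v(x)$ is non-increasing, $r_1$ and all the gaps $r_{i+1}-r_i$ are at least $\omega^{-1}\log H$, which exceeds $w$ for large $T$. For the same reason, with $x_i=r_i-w$,
$$
e^{-\omega w}H^i\leq v\leq H^i\quad\text{on }[x_i,x_i+w).
$$
By \eqref{pair}, $\langle A(x_i),A(x_{i+m})\rangle\leq Kwe^{\omega w}/H$ for $m\geq1$.

Let $z_1,\dots,z_{N-1}$ be independent with law $\nu$. By \eqref{window}, they fit $(x_i)$ with probability at least $T^{-(N-1)-o(1)}$. Taking expectations in Lemma \ref{chain} and using \eqref{conv}, we obtain
$$
T^{-(N-1)-o(1)}\leq O(K/H)=O(T^{-N}).
$$
This is impossible for large $T$.

{\bf Step 2:} The function $v$ is nearly constant on a large union of intervals.

Let $n=[T/w]$. For $0\leq m<n$, the numbers
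$$
D_m=\omega w+\log v(mw)-\log v((m+1)w)
$$
are nonnegative, and their sum is at most $n\omega w+\log2\leq2n\omega w$. Thus $D_m\leq4\omega w$ for at least $n/2$ indices $m$. For these indices, monotonicity of $e^{-\omega x}v(x)$ gives
$$
|\log v-\log v(mw)|\leq4\omega w\quad\text{on }[mw,(m+1)w).
$$
By Step 1, the integer $[\log v(mw)]$ takes only $O(L)$ values. So there is a set $\Gamma$ of $T^{1-o(1)}$ such points $mw$ on which it is constant. On $A=\bigcup_{x\in\Gamma}A(x)\subset[0,T]$ we have $\sup v\leq e^{8\omega w+1}\inf v$, and \eqref{pair} yields
\begin{equation}\label{upper}
\langle A,A\rangle=O(KT).
\end{equation}

{\bf Step 3:} We have $\langle A,A\rangle\geq T^{1+c-o(1)}$.

Let $q=[\#\Gamma/(2N)]=T^{1-o(1)}$. Divide the first $2Nq$ points of $\Gamma$ into consecutive blocks of $q$ points, and let $\Gamma_1,\dots,\Gamma_N$ be every second block. Each of the $q^N$ tuples $(x_i)\in\Gamma_1\times\dots\times\Gamma_N$ satisfies $q\leq x_{i+1}-x_i\leq T$.

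Put $k=[\kappa L]$. By \eqref{primes},
$$
\nu\bigl([0,q/(2k)]\bigr)=\frac{\log(q/(2k))+O(1)}{\Lambda}=1-o(1).
$$
So $k-1$ independent variables with law $\nu$ have sum at most $q/2$ with probability at least $(1-o(1))^k=T^{-o(1)}$. Applying \eqref{window} to one further variable, we get
\begin{equation}\label{kwindow}
\nu^{*k}([\Delta-1,\Delta])\geq T^{-1-o(1)}\qquad\text{uniformly for }q\leq\Delta\leq T.
\end{equation}
Now let $z_1,\dots,z_{N-1}$ be independent with law $\nu^{*k}$, and let $S$ be the number of tuples in $\Gamma_1\times\dots\times\Gamma_N$ that they fit. By \eqref{kwindow},
$$
\mathbf E\,S\geq q^NT^{-(N-1)-o(1)}=T^{1-o(1)}.
$$

Since $\Gamma\subset w\Z$ and $w\geq2$, all tuples fitted by the same $(z_i)$ have the same consecutive differences. Two distinct ones therefore differ in every coordinate. The sets $A(x)$, $x\in\Gamma$, are disjoint, so summing Lemma \ref{chain} over these tuples gives
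$$
S\leq\sum_{m=a}^b\ \sum_{i=1}^{N-m}|A\cap(A-z_i-\dots-z_{i+m-1})|.
$$
By \eqref{conv},
$$
\mathbf E\,S\leq N\sum_{m=a}^b(mk)!\,\Lambda^{-mk}\langle A,A\rangle.
$$
Stirling's formula gives $(mk)!\,\Lambda^{-mk}=T^{-\eta(m\kappa)+o(1)}$, and $\eta(m\kappa)\geq c$ for $a\leq m\leq b$ by concavity. Comparing the two bounds for $\mathbf E\,S$ proves Step 3.

Finally, Step 3 and \eqref{upper} give $K\geq T^{c-o(1)}=K^{c\gamma-o(1)}$. As $c\gamma>1$, this is the desired contradiction.
\end{proof}

\begin{thm}\label{disc}
Let $d(\zeta)>0$. A cocycle over $\zeta$ that satisfies \eqref{B} is polynomially stable in mean if and only if it satisfies \eqref{D} for some $K$. Moreover, for every $\gamma>\beta(d(\zeta))$ there is $K_1=K_1(\zeta,M,\omega,\gamma)$ such that \eqref{B} and \eqref{D} with $K\geq K_1$ imply stability with exponent $K^{-\gamma}$.
\end{thm}
\begin{proof}
$\bullet$ Necessity. This follows from $\sum_jj^{-1-\alpha}<\infty$.

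$\bullet$ Sufficiency. Since $K$ may be increased, it is enough to prove the last assertion. Choose $0<d<d(\zeta)$ and $\gamma'$ with $\beta(d)<\gamma'<\gamma$, and take $\ell$ from Lemma \ref{thick}. Fix a large $s$, $g\in\calL^1$, and $y$ outside the exceptional sets of Lemmas \ref{thick} and \ref{orbit}. Put $R=R_{s,y}$ and
$$
v(x)=\esssup_{x'>x}e^{-\omega(x'-x)}u(x').
$$
Then $e^{-\omega x}v(x)$ is non-increasing. By Lemma \ref{orbit}(1), $v\leq Mu$ at $0$ and almost everywhere on $R$. In particular, $v$ is finite and $u$ is locally essentially bounded. Also $u\leq v$ at every Lebesgue point of $u$. Hence Lemma \ref{orbit}(2) gives \eqref{hyp} with $MK$ in place of $K$.

For large $K$, Lemma \ref{key} now shows that
$$
u(x)\leq2Me^{\omega T}2^{-x/T}u(0)\quad\text{for almost every }x,\qquad T=(MK)^{\gamma'}.
$$
By Lemma \ref{tail}, $\Phi$ is stable with exponent $(\log2)/T$. This exceeds $K^{-\gamma}$ when $K$ is large.
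\end{proof}

The power $\beta(d)$ cannot be lowered.

\begin{thm}\label{sharp}
Let $0<d\leq1$, and let $\zeta$ be the semiflow of density $d$ in Example \ref{exR}. There is $C=C(d)$ such that, for every $K>C$, some scalar cocycle over $\zeta$ satisfies \eqref{B} with $M=1$ and any $\omega>0$, satisfies \eqref{D} with constant $K$, and is not stable with any exponent larger than $(C/K)^{\beta(d)}$.
\end{thm}
\begin{proof}
Let $0<\alpha<1$. We find $U$ such that $\Phi^{\alpha,\alpha,U}$ satisfies \eqref{D} with constant $C\alpha^{-1/\beta(d)}$. The theorem then follows on taking $\alpha=(C/K)^{\beta(d)}$.

{\bf Case 1:} $d\geq1/2$. Any $U$ will do, because $\sum_jj^{-1-\alpha}\leq2/\alpha$.

{\bf Case 2:} $d<1/2$. Put $L=\log(1/\alpha)$ and $Q=(\lambda_-+\lambda_+)L$, so that $dQ=\lambda_-L$ and $(1-d)Q=\lambda_+L$. Let $\Omega(j)$ be the number of \emph{odd} prime factors of $j$, counted with multiplicity. Choose $J$ with $\sum_{j>J}j^{-1-\alpha}\leq1$, and set
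$$
U=\Bigl\{\xi>1:\operatorname{dist}\Bigl(\xi\log j-\frac{\Omega(j)}Q,\ \Z\Bigr)<\frac1Q\ \text{ for all }j\leq J\Bigr\}.
$$
This set is open. The numbers $\log p$ are linearly independent over the rationals. By Kronecker's theorem we can therefore make $\xi\log2$ arbitrarily close to $0$, and $\xi\log p$ arbitrarily close to $1/Q$ for all odd $p\leq J$, modulo $1$. So $U$ is nonempty.

Suppose that $\xi\in U$, $j\leq J$, and that both $\varphi$ and $\varphi+\xi\log j$ lie in $W$. Then $\operatorname{dist}(\xi\log j,\Z)<d$, which forces
\begin{equation}\label{tails}
\Omega(j)<\lambda_-L+1\qquad\text{or}\qquad\Omega(j)>\lambda_+L-1.
\end{equation}
For $0<\lambda<3$, the Euler product gives
$$
\sum_j\frac{\lambda^{\Omega(j)}}{j^{1+\alpha}}\leq2\prod_{p\geq3}\Bigl(1-\frac{\lambda}{p^{1+\alpha}}\Bigr)^{-1}\leq C_\lambda\Bigl(\sum_j\frac1{j^{1+\alpha}}\Bigr)^{\lambda}\leq2^\lambda C_\lambda e^{\lambda L}.
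$$
In the first case of \eqref{tails} we have $\lambda_-^{\Omega(j)-\lambda_-L-1}\geq1$, and in the second $\lambda_+^{\Omega(j)-\lambda_+L+1}\geq1$. By \eqref{lam}, the sum of $j^{-1-\alpha}$ over all $j$ satisfying \eqref{tails} is thus
$$
O\bigl(e^{\eta(\lambda_-)L}+e^{\eta(\lambda_+)L}\bigr)=O\bigl(\alpha^{-1/\beta(d)}\bigr),
$$
with constants depending only on $d$.

Now use \eqref{rot} to estimate $\sum_jj^{-1}\Phi^{\alpha,\alpha,U}(js,s,y)$ for $s\geq1$ and $y\in U\times W$. The terms with $\varphi+\xi\log j\notin W$ contribute at most $\alpha\sum_jj^{-1-\alpha}\leq2$. Those with $j>J$ contribute at most $1$. The remaining terms satisfy \eqref{tails}. For $\xi\notin U$ the whole sum equals $1$. So the sum is at most $C\alpha^{-1/\beta(d)}$ almost surely, and Tonelli's theorem gives \eqref{D}.
\end{proof}

\begin{rem}\label{limits}
(a) Theorem \ref{disc} depends on the arithmetic of the sampling times. Modify Example \ref{exR} by taking $d=1/2$ and the constant speed $\xi=1$, so that still $d(\zeta)=1/2$. Use \eqref{cob} with $h=1$ on $W$ and $h=1/\max(t,1)$ off $W$. For $s\geq1$ we have almost surely $\Phi\leq1$ and $\Phi(e^ns,s,\cdot)=1$, so $\Phi$ satisfies \eqref{B} and is not stable. But $t_j=e^{[\log j]+1/2}$ is comparable to $j$, and almost surely
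$$
\sum_j\frac1j\,\Phi(t_js,s,\cdot)\leq\sum_j\frac1{jt_j}<3.
$$
In particular, positive density does not suffice for the general sampling sequences of \cite[Theorem 3.3]{Hai}.

(b) The discrete criterion can be valid when $d(\zeta)=0$. Let $\calM=(0,\infty)$ and $\zeta_{t,s}y=y\max(t,1)/\max(s,1)$. Let $\bP$ be carried by the positive rationals and charge each of them. For $s\geq1$, only rational ratios $t/s$ are regular, so $d(\zeta)=0$. Assume \eqref{B} and \eqref{D}, and take $J$ with $\sum_{j\leq J}1/j>2K$. For large $s$, rational $y$ and any $\bx$, there is $j\leq J$ with $\|\Phi(js,s,y)\bx\|\leq\|\bx\|/2$. Since $jy$ is again rational, this can be iterated, and \eqref{B} then gives stability.
\end{rem}

\subsection{Continuous-time version}
For the integral condition we obtain a complete description of the admissible semiflows.

\begin{thm}\label{cont}
Let $\zeta$ be a stochastic evolution semiflow. Every cocycle over $\zeta$ that satisfies \eqref{B} and \eqref{C} is polynomially stable in mean if and only if $d(\zeta)>0$. In that case it is stable with every exponent $\alpha\in(0,d(\zeta)/K)$. For the semiflows of Example \ref{exR}, the bound $d(\zeta)/K$ cannot be increased.
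\end{thm}
\begin{proof}
$\bullet$ Necessity. Suppose that $d(\zeta)=0$. For $n\geq2$, choose $s_n\geq1$ with $s_{n+1}>ns_n$, and sets $E_n$ of positive measure, such that
\begin{equation}\label{thin}
\int_{s_n}^{ns_n}\rho(t,s_n,y)\,\frac{dt}t\leq1,\qquad y\in E_n.
\end{equation}
For $t\in[s_n,ns_n)$, let $\mu_t$ be the image of $\bP|_{E_n}$ under $\zeta_{t,s_n}$. For all other $t$ let $\mu_t=0$. Write $f_t=f_{\mu_t}$, and define $\Phi$ by \eqref{cob} with
$$
h(t,z)=\begin{cases}1/\max(t,1)&\text{if }f_t(z)=0,\\
1/(ns_n)&\text{if }0<f_t(z)<1,\ t\in[s_n,ns_n),\\
1/(nt)&\text{if }f_t(z)=1,\ t\in[s_n,ns_n).\end{cases}
$$
Note that $h(t,z)\leq1/t$ for $t\geq1$. We claim that, for fixed $t\geq s\geq1$ and $\bP$-almost every $z$,
\begin{equation}\label{claim}
\Phi(t,s,z)\leq1,\qquad\int_s^\infty\Phi(r,s,z)\,\frac{dr}r\leq3.
\end{equation}
If $f_s(z)=0$, this follows from $\Phi(r,s,z)\leq s/r$. The set $\{f_s=1\}$ is $\bP$-null.

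It remains to treat $s\in[s_n,ns_n)$ and the set $\{0<f_s<1\}$, on which $\bP\ll\mu_s$. It is therefore enough to check \eqref{claim} at $z=\zeta_{s,s_n}y$, for almost every $y\in E_n$ with $0<f_s(z)<1$. Put $z_r=\zeta_{r,s_n}y$, so that $\Phi(r,s,z)=ns_nh(r,z_r)$.

Fix $r\in[s,ns_n)$. By \eqref{leb}, $f_r(z_r)>0$ for almost every $y\in E_n$. If $\rho(r,s_n,y)=0$, then $z_r$ lies in a fixed $\bP$-null set. As $\mu_r\ll\bP$ on $\{f_r<1\}$, we have $f_r(z_r)=1$ for almost every such $y\in E_n$. Consequently, for each $r\geq s$ and almost every $y$ under consideration,
\begin{equation}\label{bound}
\Phi(r,s,z)\leq\begin{cases}\max\{\rho(r,s_n,y),\,s_n/r\}&\text{if }r<ns_n,\\ ns_n/r&\text{if }r\geq ns_n.\end{cases}
\end{equation}
Together with \eqref{thin} and Fubini's theorem, this proves \eqref{claim}.

Thus $\Phi$ satisfies \eqref{B}, and \eqref{C} with $K=3$. On the other hand, $f_{s_n}=1/2$ almost everywhere on $E_n$, so $\Phi(ns_n,s_n,\cdot)=1$ almost everywhere on $E_n$. Since $s_n\to\infty$, the cocycle is not stable.

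$\bullet$ Sufficiency. Let $0<d<d(\zeta)$, take $\ell$ from Lemma \ref{thick}, and write $R=R_{s,y}$. We use the usual Lyapunov function $V(x)=\int_x^\infty u$. By Lemma \ref{orbit}(3), $V(0)\leq Ku(0)$ and $V'=-u\leq-K^{-1}\calX_RV$ almost everywhere. Hence
$$
V(x)\leq Ku(0)\,e^{-|R\cap[0,x]|/K}\leq Ku(0)\,e^{-d(x-2\ell)/K}.
$$
By Lemma \ref{tail}, $\Phi$ is stable with exponent $d/K$.

$\bullet$ Sharpness. In Example \ref{exR}, let $\alpha>d/K$ and $U=(1/\varepsilon,\infty)$. Integrating \eqref{rot} over successive periods gives, for $s\geq1$ and $y=(\xi,\varphi)\in U\times W$,
$$
\int_s^\infty\Phi^{\alpha,\varepsilon,U}(t,s,y)\,\frac{dt}t\leq\frac{d+\varepsilon}{\xi}\sum_{n\geq0}e^{-\alpha n/\xi}\leq(d+\varepsilon)\Bigl(\varepsilon+\frac1\alpha\Bigr).
$$
For small $\varepsilon$ this is at most $K$. So \eqref{C} holds, and the cocycle is not stable with any exponent larger than $\alpha$.
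\end{proof}

It follows that Corollaries 3.4 and 3.6 of \cite{Hai} need a hypothesis on the semiflow.

\begin{cor}\label{wiener}
Over the Wiener dilation of Example \ref{exW}, there is a scalar cocycle that satisfies \eqref{B}, \eqref{C} and \eqref{D} and is not polynomially stable in mean.
\end{cor}
\begin{proof}
Take the cocycle from the proof of necessity. Only \eqref{D} remains to be checked. If $f_s(z)=0$, then $\Phi(js,s,z)\leq1/j$. On $\{0<f_s<1\}$ use \eqref{bound}, in which now $\rho(r,s_n,y)=0$ almost surely for $r>s_n$. With $m=ns_n/s>1$, we get almost surely
\[
\sum_j\frac1j\,\Phi(js,s,z)\leq\sum_j\frac1{j^2}+\sum_{j\geq m}\frac m{j^2}\leq4.\qedhere
\]
\end{proof}

\section{Polynomial instability}
Following \cite{Hai}, call $\Phi$ \emph{injective in mean} if $\|\Phi_{t,s}g\|_1>0$ whenever $g\neq0$. The integral condition for instability is that, for large $s$ and all $g\in\calL^1\setminus\{0\}$,
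\begin{equation}\tag{U}\label{U}
\int_s^\infty\|\Phi_{t,s}g\|_1^{-1}\,\frac{dt}t\leq K\|g\|_1^{-1}.
\end{equation}
In Section 3, an upper bound at an arbitrary time was inherited from an earlier regular time. Lower bounds cannot be inherited in this way, and the answer is different.

\begin{thm}\label{inst}
Let $\zeta$ be a stochastic evolution semiflow. Every cocycle over $\zeta$ that is injective in mean and satisfies \eqref{B} and \eqref{U} is polynomially unstable in mean if and only if $\zeta$ is eventually nonsingular. In that case it is unstable with exponent $1/K$.
\end{thm}
\begin{proof}
$\bullet$ Necessity. Suppose that $\zeta$ is not eventually nonsingular. There are times $1\leq s_1<t_1<s_2<t_2<\cdots$ tending to infinity, and null sets $Z_n$, such that $E_n=\zeta_{t_n,s_n}^{-1}(Z_n)$ has positive measure. Use \eqref{cob} with $h(t_n,z)=s_n/n$ for $z\in Z_n$, and $h(t,z)=\max(t,1)$ in all other cases.

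For each $s\geq1$ we have $h(s,\cdot)=s$ almost surely. So almost surely $0<\Phi(t,s,\cdot)\leq t/s$, with equality on the right unless $t$ is one of the $t_n$. Hence $\Phi$ is injective in mean, satisfies \eqref{B}, and satisfies \eqref{U} with $K=1$. It is not unstable, since $\Phi(t_n,s_n,\cdot)=1/n$ almost everywhere on $E_n$.

$\bullet$ Sufficiency. Fix a large $s$, $g\in\calL^1$ and $X\geq0$, and put $V(x)=\int_x^\infty1/u$. Every fixed time $r\geq s$ is almost surely regular. We may therefore argue as in Lemma \ref{orbit}, using Lemma \ref{local} with $k=-1$ at the initial times $se^x$, and with $k=1$ at the initial time $se^X$. For almost every $y$ with $g(y)\neq0$, this gives:
\begin{enumerate}
\item $V(0)\leq K/u(0)$, so that $u>0$ almost everywhere;
\item $V(x)\leq K/u(x)=-KV'(x)$ for almost every $x$;
\item $u(x)\leq Me^\omega u(X)$ for almost every $x\in[X,X+1]$.
\end{enumerate}
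It follows that
$$
\frac1{Me^\omega u(X)}\leq V(X)\leq\frac{Ke^{-X/K}}{u(0)}.
$$
Thus $u(X)\geq(KMe^\omega)^{-1}e^{X/K}u(0)$ almost surely, and integration in $y$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABL} B. Alexeev, K. Barreto, Y. Li, J. D. Lichtman, L. Price, J. I. Shah, Q. Tang and T. Tao, \emph{Primitive sets and von Mangoldt chains: Erd\H{o}s Problem \#1196 and beyond}, arXiv:2605.00301.

\bibitem{Be} F. Behrend, \emph{On sequences of numbers not divisible one by another}, J. London Math. Soc. 10 (1935), 42--44.

\bibitem{CG} D. G. Cantor and B. Gordon, \emph{Sequences of integers with missing differences}, J. Combin. Theory Ser. A 14 (1973), 281--287.

\bibitem{Da} R. Datko, \emph{Uniform asymptotic stability of evolutionary processes in a Banach space}, SIAM J. Math. Anal. 3 (1972), 428--445.

\bibitem{Dr1} D. Dragi\v{c}evi\'c, \emph{A version of a theorem of R. Datko for stability in average}, Systems Control Lett. 96 (2016), 1--6.

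\bibitem{Dr2} D. Dragi\v{c}evi\'c, \emph{Datko--Pazy conditions for nonuniform exponential stability}, arXiv:1711.07284.

\bibitem{GLL} A. G\u{a}in\u{a}, C. L\u{a}zureanu and N. Lupa, \emph{Weighted summability criteria for stability and instability of discrete dynamics with general growth rates}, arXiv:2611.16352.

\bibitem{Hai} P. V. Hai, \emph{Polynomial behavior in mean of stochastic skew-evolution semiflows}, arXiv:1902.04214.

\bibitem{KLP} P. Kurlberg, J. C. Lagarias and C. Pomerance, \emph{Product-free sets with high density}, arXiv:1107.5589.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, \emph{Multiplicative Number Theory I: Classical Theory}, Cambridge University Press, 2007.

\bibitem{Ne} J. M. A. M. van Neerven, \emph{Exponential stability of operators and operator semigroups}, J. Funct. Anal. 130 (1995), 293--309.

\bibitem{SM} D. Stoica and M. Megan, \emph{On nonuniform dichotomy for stochastic skew-evolution semiflows in Hilbert spaces}, Czechoslovak Math. J. 62 (2012), 879--887.

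\bibitem{FMB} T. M. Szem\'ely F\"ul\"op, M. Megan and D. I. Borlea, \emph{On uniform stability with growth rates of stochastic skew-evolution semiflows in Banach spaces}, Axioms 10 (2021), 182.

\bibitem{Za} J. Zabczyk, \emph{Remarks on the control of discrete-time distributed parameter systems}, SIAM J. Control 12 (1974), 721--735.

\end{thebibliography}
\end{document}
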